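\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}

\title{A Short Convergence Proof for Truncated Kernel\\ Stochastic Gradient Descent on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Bai and Shi on truncated kernel stochastic gradient descent (T-kernel SGD) is an explicit risk bound for a constant step size. It yields the minimax rate without saturation. We give a short and elementary proof of this theorem. The key step is to run the adjoint of the iteration backward in time. The backward iterates live in shrinking spaces, so a change of truncation level is only an orthogonal projection, and the variance bound follows from two telescoping sums. The proof uses no perturbation series, covariance recursion, trace inequality or eigenvalue estimate. It covers the whole parameter range of the original theorem with smaller constants. It also shows that the lower bound on the input density and the eigenvalue assumption can be dropped.
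\end{abstract}

\section{Introduction}\label{sec:intro}

Directions and normalized feature vectors are points of the unit sphere $\Sph\subset\mathbb{R}^d$, $d\ge2$. In regression with such inputs, one observes independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)\in\Sph\times\mathbb{R}$ with unknown law $\mu$, and estimates $f^*(x)=\E[Y\mid X=x]$. The excess least-squares risk of a function $f$ is $\|f-f^*\|_{\mu_X}^2$, where $\|\cdot\|_{\mu_X}$ is the $\LL^2$ norm for the law $\mu_X$ of $X$.

The T-kernel SGD algorithm of Bai and Shi \cite{BS} makes its $n$-th update in a space of spherical polynomials of dimension about $n^\theta$, and returns the average of its iterates. Their main theorem \cite[Theorem~1]{BS} bounds the expected excess risk under a constant step size by $\mathcal{O}(n^{-4\theta sr}+n^{\theta-1})$, with explicit constants. Here $s$ is the parameter of the kernel and $r$ measures the smoothness of $f^*$. This paper gives a simpler proof of that theorem.

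\subsection{Motivations}

The hard part of the theorem is the variance term $n^{\theta-1}$, which is the current dimension divided by the sample size. For SGD in a fixed space, bounds of this form come from summing powers of $I-\gamma T$, where $\gamma$ is the step size and $T$ is the covariance operator \cite{BM,JKKNPS}. In T-kernel SGD the covariance operator changes with the truncation level, and for nonuniform $\mu_X$ the successive operators need not commute.

The proof in \cite{BS} expands the noise process into a series of auxiliary processes. It bounds their covariances by induction in the operator order, and then estimates traces of long operator products through two-sided eigenvalue bounds. Yet the resulting order, dimension over sample size, does not involve the eigenvalues. This suggests that an argument using only the nesting of the spaces should suffice.

\subsection{Contribution and Organization of the Paper}

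We give such an argument. Fix a function $v$ with $\|v\|_{\mu_X}=1$. The component along $v$ of the summed noise process is a linear combination $\sum_{i\le n}\epsilon_i z_i(X_i)$ of the noise variables, where the functions $z_i$ solve a backward recursion. Pairing this recursion with $z_i$ and telescoping gives
\[
\sum_{i=1}^n z_i(X_i)^2\le 2\sum_{i=1}^n\ip{z_i}{v}_{\mu_X}.
\]
Since $z_i$ depends only on later inputs, it is independent of $X_i$, and it follows that the left side has mean at most $4n$. Summing over an orthonormal basis of functions $v$ bounds the variance. The bias is handled, as in \cite{BS}, by one more telescoping sum.

Section~\ref{sec:background} fixes the notation and recalls the algorithm. Section~\ref{sec:main} states our bound and deduces \cite[Theorem~1 and Proposition~1]{BS} from it, including the constants. The separate results of \cite{BS} on decaying step sizes are not treated here. Section~\ref{sec:related} discusses earlier proofs and the origin of the ideas we use. The complete proof is in the Appendix and invokes no lemma of \cite{BS}.

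\section{Notations, Theoretical Background and Algorithms}\label{sec:background}

This section recalls the setting of \cite{BS}.

\subsection{Spaces of Spherical Harmonics}

Let $\|\cdot\|_\omega$ be the norm of $\LL^2(\Sph)$ for the uniform probability measure. We use the following textbook facts \cite[Chapters~1 and~2]{DX}. The space $\LL^2(\Sph)$ is the orthogonal sum of the spaces $\HH_k^d$ of spherical harmonics of degree $k\ge0$. We write $\proj_k$ for the projection onto $\HH_k^d$. The space $\Pi_k^d=\bigoplus_{j\le k}\HH_j^d$ has dimension
\begin{equation}\label{eq:dim}
D_k=\binom{k+d-1}{d-1}+\binom{k+d-2}{d-1},
\end{equation}
so $D_0=1$. We put $D_{-1}=0$. The reproducing kernel $K_k$ of $\HH_k^d$ satisfies $K_k(x,x)=D_k-D_{k-1}$ for all $x$.

Fix $s>\frac12$. The kernel $K=\sum_{k\ge0}D_k^{-2s}K_k$ generates the reproducing kernel Hilbert space $\HH_K$ of continuous functions with
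\[
\|f\|_K^2=\sum_{k\ge0}D_k^{2s}\|\proj_kf\|_\omega^2<\infty .
\]
The powers of its integral operator are given by $L_{\omega,K}^r u=\sum_{k\ge0}D_k^{-2sr}\proj_ku$.

\subsection{Truncated Kernel Stochastic Gradient Descent}

For $\theta>0$, define
\[
L_n=\min\{k\ge0: D_k\ge n^\theta\},\qquad \HH_{L_n}=\Pi_{L_n}^d,\qquad K^T_{L_n}=\sum_{k=0}^{L_n}D_k^{-2s}K_k .
\]
The spaces $\HH_{L_n}$ increase with $n$. With a constant step size $\gamma>0$ (called $\gamma_0$ in \cite{BS}), the algorithm starts at $\hat f_0=0$ and computes
\begin{equation}\label{eq:sgd}
\hat f_n=\hat f_{n-1}+\gamma\bigl(Y_n-\hat f_{n-1}(X_n)\bigr)K^T_{L_n}(X_n,\cdot),\qquad
\bar f_n=\frac1{n+1}\sum_{i=0}^n\hat f_i .
\end{equation}

\section{Main Results}\label{sec:main}

We work under four assumptions.

\begin{assumption}\label{as:iid}
The pairs $(X_i,Y_i)$, $i\ge1$, are independent with common law $\mu$.
\end{assumption}

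\begin{assumption}\label{as:density}
The law $\mu_X$ has a density bounded by $M$ with respect to the uniform probability measure on $\Sph$.
\end{assumption}

\begin{assumption}\label{as:source}
There are $r\ge\frac12$ and $u^*\in\LL^2(\Sph)$ with $f^*=L_{\omega,K}^ru^*$.
\end{assumption}

\begin{assumption}\label{as:noise}
The noise $\epsilon=Y-f^*(X)$ satisfies $\E[\epsilon^2\mid X]\le C_\epsilon^2$ almost surely.
\end{assumption}

By the definition of $f^*$, we have $\E[\epsilon\mid X]=0$. Since $D_k^{2s-4sr}\le1$, Assumption~\ref{as:source} gives
\begin{equation}\label{eq:fnorm}
f^*\in\HH_K,\qquad \|f^*\|_K\le\|u^*\|_\omega .
\end{equation}

\subsection{Optimality Guarantees for Constant Step Sizes}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:iid}--\ref{as:noise} hold. If $0<\theta\le\frac1{4sr}$ and $0<\gamma\le\frac{2s-1}{2s}$, then for every $n\ge1$,
\begin{equation}\label{eq:main}
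\E\|\bar f_n-f^*\|_{\mu_X}^2\le\frac{2\|u^*\|_\omega^2}{\gamma n}+\frac{4M\|u^*\|_\omega^2}{n^{4\theta sr}}+\frac{8d\,C_\epsilon^2}{n^{1-\theta}} .
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the proof.

\subsection{The Theorem of Bai and Shi}

Besides Assumptions~\ref{as:iid} and~\ref{as:source}, the original theorem has the following hypotheses.
\begin{itemize}
\item[(i)] The density of $\mu_X$ lies between $1/M_l>0$ and $M_u<\infty$.
\item[(ii)] For some $0<C_2\le1\le C_1$, all $n$ and all $j\le D_{L_n}$, the $j$-th largest eigenvalue of the covariance operator of $K^T_{L_n}$ under $\mu_X$ lies between $C_2j^{-2s}$ and $C_1j^{-2s}$.
\item[(iii)] Either $|\epsilon|\le C_\epsilon$, or $\epsilon$ is independent of $X$ with $\E\epsilon^2=C_\epsilon^2$.
\end{itemize}

\begin{proposition}[{\cite[Theorem~1 and Proposition~1]{BS}}]\label{prop:BS}
Let Assumptions~\ref{as:iid} and~\ref{as:source} and conditions \textup{(i)--(iii)} hold. If $0<\theta<\frac1{4sr}$ and $0<\gamma<\min\{\frac1{C_1},\frac{2s-1}{2s}\}$, then
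\begin{align*}
\E\|\bar f_n-f^*\|_{\mu_X}^2\le{}&\left(\frac{32M_lM_u(2d)^{2s}+8}{\gamma n^{1-4\theta sr}}+\frac{32}{1-4\theta sr}+64M_lM_u+M_u\right)\frac{\|u^*\|_\omega^2}{n^{4\theta sr}}\\
&+\frac{8d\,(C_\epsilon^2+C_d^2)\,C_1^2}{\bigl(1-(\gamma\frac{2s}{2s-1})^{1/2}\bigr)^2C_2^2}\,\frac1{n^{1-\theta}},
\end{align*}
where $C_d^2=\frac{2s}{2s-1}\bigl(1+4M_lM_u(2d)^{2s}\bigr)\|u^*\|_\omega^2$. In particular, $\theta=\frac1{4sr+1}$ gives the rate $\mathcal{O}\bigl(n^{-\frac{4sr}{4sr+1}}\bigr)$.
\end{proposition}

\begin{proof}
However the surface measure is normalized in (i), the essential supremum of the density is at most $M_lM_u$ times its essential infimum. Relative to the uniform probability measure, this infimum is at most $1$. Hence Assumption~\ref{as:density} holds with $M=M_lM_u$. Each alternative in (iii) implies Assumption~\ref{as:noise}, so Theorem~\ref{thm:main} applies.

All summands in the claimed bound are nonnegative. Two of them are $8\|u^*\|_\omega^2/(\gamma n)$ and $64M_lM_u\|u^*\|_\omega^2/n^{4\theta sr}$, which dominate the first two terms of \eqref{eq:main}. The last summand dominates the third term of \eqref{eq:main}, because $C_1\ge C_2$ and $0<\gamma\frac{2s}{2s-1}<1$. Finally, $\theta=\frac1{4sr+1}$ makes $4\theta sr=1-\theta=\frac{4sr}{4sr+1}$.
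\end{proof}

\section{Related Work}\label{sec:related}

The closest work is \cite{BS}, from which we take the algorithm, the splitting of the error into a noiseless term and a noise term, and the telescoping estimate of the noiseless term. Averaged SGD on a growing truncated basis was introduced earlier, with decreasing step sizes, by Zhang and Simon \cite{ZS}. The proof of \cite[Theorem~1]{BS} centers the error at the $\LL^2_{\mu_X}$-projection of $f^*$ onto $\HH_{L_n}$, and uses the lower density bound to control that projection. We center at $f^*$, as \cite[Appendix~D]{BS} does for decaying step sizes.

The main difference is in the noise term. The series used in \cite{BS} follows the perturbation method of \cite{AMP,BM,DB}. It leads to traces of products of the operators $I-\gamma T_l$, where $T_l$ is the covariance operator at step $l$, with eigenvalues $\sigma_{1,l}\ge\sigma_{2,l}\ge\cdots$. Step (iv) of \cite[Section~C.4]{BS} applies a trace inequality with $1-\gamma\sigma_{p,l}$ in the role of the $p$-th largest eigenvalue of $I-\gamma T_l$, although these numbers increase with $p$. The step is valid for uniform $\mu_X$, where all the operators are diagonal in one basis. We do not see how to obtain it from the quoted inequality in general. Our proof does not need this step, and it confirms the theorem as stated.

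For SGD in a fixed space, Jain et al.\ \cite{JKKNPS} gave a simplified proof through the stationary covariance of the iterates, and Kahal\'e \cite{Ka} extended the bound of \cite{BM}, up to constants, to larger step sizes. Both work with a single covariance matrix.

Other analyses allow growing spaces but concern different estimators. Chen and Klusowski \cite{CK} obtain a simple recursion for the risk of an algorithm with step sizes of order $1/n$, no averaging and no decaying kernel coefficients. Their optimal rate requires a density bounded below. Bai, Christmann and Shi \cite{BCS} treat general losses with decreasing step sizes and a projection onto a ball, for the last iterate and suffix averages. Chen, Hong, Luo and Zhang \cite{CHLZ} study the last iterate with decreasing step sizes and well-conditioned Gram matrices.

Our two tools are classical. Polyak and Juditsky \cite{PJ} write the averaged error as a weighted sum of the noise variables, and our backward recursion is the usual adjoint equation for weights of this kind. Pathwise energy inequalities for least-squares gradient steps underlie the $H^\infty$ analysis of Hassibi, Sayed and Kailath \cite{HSK} and the loss bounds of Cesa-Bianchi, Long and Warmuth \cite{CLW}. Our contribution is to apply such an inequality to the adjoint equation, where the changes of space cost nothing. We are not aware of an earlier variance bound obtained in this way.

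\section{Conclusions}

The constant step size guarantee for T-kernel SGD follows from a single one-step inequality, applied forward in time for the bias and backward in time for the variance. The variance bound holds for every input distribution. The upper bound on the density enters only through the error of truncating $f^*$.

\begin{thebibliography}{99}\small

\bibitem{AMP} R.~Aguech, E.~Moulines, and P.~Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. \emph{SIAM J. Control Optim.}, 39(3):872--899, 2000.

\bibitem{BM} F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In \emph{Advances in Neural Information Processing Systems 26}, 2013.

\bibitem{BCS} J.~Bai, A.~Christmann, and L.~Shi. Truncated kernel stochastic gradient descent with general losses and spherical radial basis functions. arXiv:2510.04237.

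\bibitem{BS} J.~Bai and L.~Shi. Truncated kernel stochastic gradient descent on spheres. arXiv:2410.01570.

\bibitem{CLW} N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Trans. Neural Networks}, 7(3):604--619, 1996.

\bibitem{CHLZ} M.~Chen, H.~Hong, Y.~Luo, and Z.~Zhang. Online learning with semiparametric stochastic approximation. arXiv:2612.49820.

\bibitem{CK} X.~Chen and J.~M. Klusowski. Stochastic gradient descent for nonparametric additive regression. arXiv:2401.00691.

\bibitem{DX} F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

\bibitem{DB} A.~Dieuleveut and F.~Bach. Nonparametric stochastic approximation with large step-sizes. \emph{Ann. Statist.}, 44(4):1363--1399, 2016.

\bibitem{HSK} B.~Hassibi, A.~H. Sayed, and T.~Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Trans. Signal Process.}, 44(2):267--280, 1996.

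\bibitem{JKKNPS} P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, V.~K. Pillutla, and A.~Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). arXiv:1710.09430.

\bibitem{Ka} N.~Kahal\'e. Unbiased least squares regression via averaged stochastic gradient descent. arXiv:2406.18623.

\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30(4):838--855, 1992.

\bibitem{ZS} T.~Zhang and N.~Simon. A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. \emph{Ann. Statist.}, 50(5):2848--2871, 2022.

\end{thebibliography}

\appendix

\section{Some Preliminary Results}\label{app:prelim}

\begin{lemma}\label{lem:basic}
For all $x\in\Sph$ and $n\ge1$, we have $K(x,x)\le\frac{2s}{2s-1}$ and $D_{L_n}\le2d\,n^\theta$.
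\end{lemma}

\begin{proof}
Each of the $D_k-D_{k-1}$ integers $j\in(D_{k-1},D_k]$ satisfies $D_k^{-2s}\le j^{-2s}$. Hence
\[
K(x,x)=\sum_{k\ge0}D_k^{-2s}(D_k-D_{k-1})\le\sum_{j\ge1}j^{-2s}\le1+\frac1{2s-1}.
\]
By \eqref{eq:dim}, $D_{k+1}\le2\binom{k+d}{d-1}=2\frac{k+d}{k+1}\binom{k+d-1}{d-1}\le2dD_k$. If $L_n\ge1$, this gives $D_{L_n}\le2dD_{L_n-1}<2dn^\theta$. If $L_n=0$, then $D_{L_n}=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Fix $n\ge1$ and put $N=n+1$.

\subsection{Concepts and Operators}

Let $P_i$ be the orthogonal projection of $\HH_K$ onto $\HH_{L_i}$. It deletes the harmonics of degree greater than $L_i$. Define
\[
\phi_i=K^T_{L_i}(X_i,\cdot)=P_iK(X_i,\cdot),\qquad A_if=f-\gamma f(X_i)\phi_i\quad(f\in\HH_K).
\]
Then $\ip{f}{\phi_i}_K=(P_if)(X_i)$, and $\gamma\|\phi_i\|_K^2\le\gamma K(X_i,X_i)\le1$ by Lemma~\ref{lem:basic}. Expanding the square therefore gives
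\begin{equation}\label{eq:step}
\|A_if\|_K^2\le\|f\|_K^2-\gamma f(X_i)^2+2\gamma f(X_i)\,(f-P_if)(X_i).
\end{equation}
The last term vanishes for $f\in\HH_{L_i}$. Moreover, $A_i$ is self-adjoint on $\HH_{L_i}$, since $\ip{A_if}{g}_K=\ip fg_K-\gamma f(X_i)g(X_i)$ for $f,g\in\HH_{L_i}$.

\subsection{Error Decomposition}

Let $\epsilon_i=Y_i-f^*(X_i)$. By \eqref{eq:sgd}, $\hat f_i-f^*=A_i(\hat f_{i-1}-f^*)+\gamma\epsilon_i\phi_i$. Thus $\hat f_i-f^*=\beta_i+\xi_i$, where
\[
\beta_0=-f^*,\quad\beta_i=A_i\beta_{i-1},\qquad\qquad\xi_0=0,\quad\xi_i=A_i\xi_{i-1}+\gamma\epsilon_i\phi_i .
\]
Both $\beta_i+f^*$ and $\xi_i$ are linear combinations of $\phi_1,\dots,\phi_i$, so they lie in $\HH_{L_i}$. Write $\bar\beta_n$ and $\bar\xi_n$ for the averages over $0\le i\le n$.

Conditionally on all the inputs $X_1,X_2,\dots$, the $\epsilon_i$ are independent and centered, with variances at most $C_\epsilon^2$. Under this conditioning $\bar\beta_n$ is fixed and $\bar\xi_n$ is linear in the $\epsilon_i$. The cross term thus has mean zero, and
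\begin{equation}\label{eq:split}
\E\|\bar f_n-f^*\|_{\mu_X}^2=\E\|\bar\beta_n\|_{\mu_X}^2+\E\|\bar\xi_n\|_{\mu_X}^2 .
\end{equation}

\subsection{Estimating Noiseless Term}

Put $h_i=f^*-P_if^*$. Since $\beta_{i-1}+f^*\in\HH_{L_i}$, we have $\beta_{i-1}-P_i\beta_{i-1}=-h_i$. By \eqref{eq:step} and $2|ab|\le\frac12a^2+2b^2$,
\[
\|\beta_i\|_K^2\le\|\beta_{i-1}\|_K^2-\frac\gamma2\beta_{i-1}(X_i)^2+2\gamma h_i(X_i)^2 .
\]
Sum over $1\le i\le N$ and take expectations, noting that $\beta_{i-1}$ is independent of $X_i$. With convexity of the squared norm, this yields
\begin{equation}\label{eq:bias}
\E\|\bar\beta_n\|_{\mu_X}^2\le\frac1N\sum_{i=1}^N\E\|\beta_{i-1}\|_{\mu_X}^2\le\frac{2\|f^*\|_K^2}{\gamma N}+\frac4N\sum_{i=1}^N\|h_i\|_{\mu_X}^2 .
\end{equation}

\subsection{Estimating Noise Term}

Fix a nonrandom $v\in\HH_{L_n}$ with $\|v\|_{\mu_X}=1$. Starting from $z_{n+1}=0$, define for $i=n,\dots,1$
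\[
z_i=P_iA_{i+1}z_{i+1}+\gamma\int_{\Sph}v(x)K^T_{L_i}(x,\cdot)\,d\mu_X(x)\ \in\HH_{L_i}.
\]
Each $z_i$ is a bounded function of $X_{i+1},\dots,X_n$ alone. By the reproducing property,
\begin{equation}\label{eq:adjoint}
\gamma\ip fv_{\mu_X}=\ip f{z_i}_K-\ip f{A_{i+1}z_{i+1}}_K\qquad\text{for all }f\in\HH_{L_i}.
\end{equation}
We use this identity twice.

First take $f=\xi_i$. Since $\xi_{i-1},z_i\in\HH_{L_i}$ and $A_i$ is self-adjoint there, the recursion for $\xi_i$ gives
\[
\gamma\ip{\xi_i}v_{\mu_X}=\gamma\epsilon_iz_i(X_i)+\ip{\xi_{i-1}}{A_iz_i}_K-\ip{\xi_i}{A_{i+1}z_{i+1}}_K .
\]
Summing over $1\le i\le n$ and using $\xi_0=z_{n+1}=0$, we get $N\ip{\bar\xi_n}v_{\mu_X}=\sum_{i=1}^n\epsilon_iz_i(X_i)$. Conditioning on the inputs then shows that
\begin{equation}\label{eq:direction}
N^2\,\E\ip{\bar\xi_n}v_{\mu_X}^2\le C_\epsilon^2S,\qquad\text{where }S=\sum_{i=1}^n\E\,z_i(X_i)^2<\infty .
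\end{equation}

Next take $f=z_i$ in \eqref{eq:adjoint}. By $2\ip ab_K\le\|a\|_K^2+\|b\|_K^2$ and then \eqref{eq:step},
\[
2\gamma\ip{z_i}v_{\mu_X}\ge\|z_i\|_K^2-\|A_{i+1}z_{i+1}\|_K^2\ge\gamma z_i(X_i)^2+\|A_iz_i\|_K^2-\|A_{i+1}z_{i+1}\|_K^2 .
\]
Summing again and discarding $\|A_1z_1\|_K^2\ge0$, we get
\[
\sum_{i=1}^nz_i(X_i)^2\le2\sum_{i=1}^n\ip{z_i}v_{\mu_X}\le\frac12\sum_{i=1}^n\|z_i\|_{\mu_X}^2+2n .
\]
As $z_i$ is independent of $X_i$, we have $\E\|z_i\|_{\mu_X}^2=\E\,z_i(X_i)^2$. Taking expectations gives $S\le\frac12S+2n$, that is, $S\le4n$.

Finally, $\bar\xi_n$ lies in $\HH_{L_n}$, whose image in $\LL^2_{\mu_X}$ has an orthonormal basis with at most $D_{L_n}$ elements. Summing \eqref{eq:direction} over $v$ in this basis, we obtain
\begin{equation}\label{eq:variance}
\E\|\bar\xi_n\|_{\mu_X}^2\le\frac{4C_\epsilon^2D_{L_n}}N .
\end{equation}

Now insert \eqref{eq:bias} and \eqref{eq:variance} into \eqref{eq:split}. Bound $\|f^*\|_K$ by \eqref{eq:fnorm}, $D_{L_n}$ by Lemma~\ref{lem:basic}, and the truncation errors $h_i$ by Lemma~\ref{lem:trunc} below. Since $N\ge n$, this proves \eqref{eq:main}.\qed

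\begin{remark}
The proofs of \eqref{eq:split}, \eqref{eq:bias} and \eqref{eq:variance} do not use the sphere. They apply to any input distribution, any measurable kernel with $\gamma\sup_xK(x,x)\le1$, any $f^*\in\HH_K$, and any nonrandom increasing sequence of finite-dimensional subspaces of $\HH_K$.
\end{remark}

\subsection{A Technical Lemma}

\begin{lemma}\label{lem:trunc}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\frac1N\sum_{i=1}^N\|h_i\|_{\mu_X}^2\le M\|u^*\|_\omega^2\,N^{-4\theta sr}.
\]
\end{lemma}

\begin{proof}
Let $m_k$ be the number of $i\in\{1,\dots,N\}$ with $L_i<k$. Each such $i$ satisfies $i^\theta\le D_{L_i}\le D_k$. With $a=4\theta sr\in(0,1]$, it follows that
\[
m_k\le\min\{N,D_k^{1/\theta}\}\le N^{1-a}D_k^{a/\theta}=N^{1-a}D_k^{4sr}.
\]
Since $h_i=\sum_{k>L_i}D_k^{-2sr}\proj_ku^*$, Assumption~\ref{as:density} gives
\[
\sum_{i=1}^N\|h_i\|_{\mu_X}^2\le M\sum_{i=1}^N\|h_i\|_\omega^2=M\sum_{k\ge0}m_kD_k^{-4sr}\|\proj_ku^*\|_\omega^2\le MN^{1-a}\|u^*\|_\omega^2.\qedhere
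\]
\end{proof}

\end{document}
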